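# Congestion Minimization for Service Chain Routing Without a Small-Request Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online routing of permanent, unsplittable service chains with the goal of minimizing congestion. Gao and Rouskas gave an $O(\log m)$-competitive algorithm for networks with $m$ links, assuming that every request is small relative to every capacity. We remove this assumption. Our algorithm is deterministic, runs in polynomial time on directed and undirected networks, and is $O(\log m\cdot\log 2\kappa)$-competitive. Here $\kappa$ is the factor by which the assumption is violated, capped at $K+1$, and $K$ is the maximum chain length. The algorithm also meets per-request hop limits exactly, competing against the best routing that obeys the same limits. For $K\le m$ the ratio is $O(\log^2 m)$. We show that this is optimal up to a factor $O((\log\log m)^4)$ among deterministic polynomial-time algorithms, even for one request on an undirected tree, unless 3SAT can be solved in time $2^{n^\delta}$ for every $\delta>0$.**

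***Index Terms*—Network function virtualization, service chain routing, online algorithm, congestion, hardness of approximation.**

## I. Introduction

Network function virtualization (NFV) replaces dedicated middleboxes by software that may run at many locations. A service is then described by a chain of functions. To admit it, the operator picks a host for each function and a walk that visits these hosts in order. Requests arrive one at a time, and a decision cannot be changed later.

Gao and Rouskas [1] studied the congestion of such routings. Their main result, Theorem 4 of [1], is an $O(\log m)$ competitive ratio. It assumes that the demand of any request, summed over its whole chain and divided by the capacity of any link, is at most the optimal congestion. This ties the largest request to the thinnest link, even if that request never needs that link. When the assumption fails, a shortest walk may return to the same link many times and exceed the optimum by a factor $\Omega(K)$.

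In this work, we give a polynomial-time algorithm for arbitrary demands. If the assumption is violated by a factor $\kappa$, its competitive ratio is $O(\log m\cdot\log 2\kappa)$, and the ratio never exceeds $O(\log m\cdot\log(2K+2))$. The algorithm does not need to know $\kappa$. For $\kappa=O(1)$ we recover the ratio of [1]. In addition, each request may carry a hop limit, which is never exceeded; the offline optimum is held to the same limits.

We also show that the extra logarithm is almost entirely unavoidable in the worst case. Unless NP has quasi-polynomial-time algorithms, no deterministic polynomial-time algorithm is $O(\log^{2-\epsilon}m)$-competitive, even on undirected trees with $K\le m$. A stronger complexity assumption narrows the gap to a power of $\log\log m$.

Section II discusses earlier work, and Section III states the problem. Section IV presents and analyzes the algorithm. Section V gives the lower bound, and Section VI concludes.

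## II. Related Work

Exponential link prices and the doubling technique are due to Aspnes *et al.* [2], and we use both. The lower bound of Azar, Naor and Rom [3] shows that a ratio $\Omega(\log m)$ is unavoidable even for chains with one function. Lukovszki and Schmid [4] consider online admission of chains with bounded length, and Rost and Schmid [5] apply randomized rounding to offline admission. Bansal *et al.* [6] reduce online congestion minimization to the mapping of a single workload. For trees of depth $d$, they solve the latter within $O(d^2\log(nd))$ in time $n^{O(d)}$.

Routing one chain is related to the robust shortest path problem, which minimizes the largest of $k$ path costs. Kasperski and Zieliński [7] approximate it within $O(\sqrt{n\log k/\log\log k})$ in polynomial time. Li, Xu and Zhang [8] obtain $O(\log n\log k)$ in quasi-polynomial time. The framework of Bamas, Li and Rohwedder [9] loses a factor $n^\epsilon$ when restricted to polynomial time.

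Two recent papers are closest to our techniques. The first concerns submodular orienteering. Following Chekuri and Pál [10] and Rohwedder [11], Belgi and Nutov [12] obtain a logarithmic approximation in polynomial time, through a search that revises earlier choices and replaces $O(N\log N)$ positions in $N$ steps. Our Lemma 1 is a statement of this kind. The idea and the target bound are theirs, and we claim no priority for them; we give a self-contained proof of the form that we need. Our contribution is to turn such a search into an online congestion guarantee that depends only logarithmically on $\kappa$. The charging argument in Lemma 2 is analogous to the marginal-value argument of [10], and the promotion rule in the Appendix borrows from streaming set cover [13].

The second is by Carlson, Makarychev and Mosenzon [14], who prove $\tilde\Omega(\log^2 n)$ hardness for robust shortest paths. We use their product construction and its recurrence. Their arcs share resources freely, whereas two walks in a physical network can share a link only by meeting there. Section V overcomes this with cyclic shifts of labels and nested demands.

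## III. Network Model and Problem Formulation

### A. Network Model

The network is a directed or undirected graph $G=(V,E)$ with $n$ nodes and $m\ge2$ links, connected when directions are ignored. Every node and link $e$ has a positive capacity $c(e)$. Each network function is hosted at a given set of nodes. All input numbers are rational.

### B. Service Chain Request

Request $i$ specifies a source, a destination, and an ordered list of $k_i\le K$ functions. It has traffic demands $d_i^e(0),\dots,d_i^e(k_i)\ge0$ and processing demands $d_i^n(1),\dots,d_i^n(k_i)\ge0$. It may also specify a hop limit $H_i$.

A *valid walk* selects a host for each function. It joins the source, the hosts and the destination, in order, by $k_i+1$ paths called *segments*, with at most $H_i$ links in total. Segment $k$ carries $d_i^e(k)$ units. We may take the segments to be simple, and hence $H_i\le(k_i+1)n$.

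Requests are permanent, and each has a valid walk. A request that can be served without loading anything is served that way and ignored below.

### C. Unification of Node and Link Resources

We call nodes and links *resources*, and write $M=m+n=O(m)$. A *use* of a resource is one traversal of a link or one execution of a function. Its *size* is the demand divided by the capacity. For a walk $w$, let $u_e(w)$ be the total size of its uses of $e$.

### D. Problem Formulation

The algorithm must choose a valid walk $w_i$ before seeing request $i+1$. Its congestion is $\max_e\sum_i u_e(w_i)$. Let $L^*$ be the smallest congestion of any choice of valid walks. Define

$$\rho=\frac1{L^*}\max_i\max\Big\{\max_{e\in E}\frac{\sum_k d_i^e(k)}{c(e)},\ \max_{v\in V}\frac{\sum_k d_i^n(k)}{c(v)}\Big\},\qquad \kappa=\min\{\lceil\rho\rceil,\,K+1\}.$$

The assumption of [1] implies $\kappa=O(1)$. We place no restriction on $\kappa$. Logarithms are to base two.

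## IV. Online Routing Algorithm

The following example shows the difficulty. Let $K$ be even. Join $s$ and $t$ by a link of capacity 2, and also by a path of $K+1$ links of capacity 1. Host function $k$ at the $k$-th inner node of the path, and also at $t$ for odd $k$ and at $s$ for even $k$. Consider one request from $s$ to $t$ with unit traffic and no processing demand.

Every valid walk has at least $K+1$ hops. An additive length that favors larger links therefore selects the walk that bounces on the direct link. Its congestion is $(K+1)/2$, while $L^*\le1$.

Prices must thus be updated *within* a request. The cost of a continuation then depends on the entire prefix, and there are exponentially many prefixes. We keep polynomially many of them, chosen so that the remaining ones are not needed.

### A. Definitions

*Prices:* We maintain a scale $\lambda>0$ and a price $p_e\ge1$ for each resource. A use of size $u$ multiplies the price of its resource by $1+u/\lambda$. Let $p^w$ be the prices after the walk $w$, and define

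$$\mathrm{cost}_p(w)=\sum_e(p_e^w-p_e),\qquad \mathrm{len}_p(w)=\frac1\lambda\sum_e p_e\,u_e(w).$$

Since $\exp(z)-1\le2z$ on $[0,1]$,

$$\mathrm{cost}_p(w)\le2\,\mathrm{len}_p(w)\quad\text{whenever }u_e(w)\le\lambda\text{ for all }e.\tag{1}$$

*Labeled Trees:* Consider a rooted tree, given implicitly by a routine that lists the children of a vertex. Each vertex has a label. Equal labels imply equal depths, and siblings have different labels. A vertex counts as its own ancestor.

Suppose that a set $\mathcal S$ contains the root, and that every child $y$ of a vertex in $\mathcal S$ has a *substitute* $\sigma(y)\in\mathcal S$ with the same label. A *trajectory* is a sequence $x_0,x_1,\dots$ in which $x_0$ is the root and $x_{\tau+1}=\sigma(y)$ for some child $y$ of $x_\tau$.

*Lemma 1:* Let $N=2^J$ with $J\ge1$. Suppose that all depths are less than $N$ and that there are at most $U$ labels. With $\mathrm{poly}(U,N)$ operations and calls to the routine, one can deterministically compute $\mathcal S$ and $\sigma$ such that the vertices of any trajectory have at most $19NJ$ distinct ancestors in total.

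*Proof:* See Appendix A. □

*Blocks:* Fix a request $i$ and an integer $J\ge3$. Put $N=2^J$ and $\mu=\lambda/(76J)$. A walk is *admissible* if its segments are simple and all its uses have size at most $\mu$.

*Stage* $k$ consists of segment $k$, followed by the execution of function $k+1$ if $k<k_i$. Let $\mu s_k$ be the largest size that a use in stage $k$ would have on any resource. Group the stages by the value of $\lfloor s_0+\dots+s_{k-1}\rfloor$, and call the nonempty groups *blocks*. Their number $q$ satisfies

$$q\le\min\{k_i+1,\ 2\rho L^*/\mu+1\}.\tag{2}$$

Within a block, the values $s_k$ of all stages but the last sum to less than one. The last stage uses each resource at most once. Hence an admissible walk for one block has $u_e\le2\mu\le\lambda$ for all $e$, and (1) applies to it.

*Search Tree:* Fix a cost unit $\theta>0$. A vertex of the search tree consists of walks $w_1,\dots,w_a$ for the first $a$ blocks, a hop allowance $h$, and a depth $\tau$. The *charge* of $w_a$ is $1+\lfloor\gamma_a/\theta\rfloor$, where $\gamma_a$ is its cost under the prices $p^{w_1\cdots w_{a-1}}$. Let $C_a$ be the sum of the first $a$ charges. We require $C_{a-1}<\tau\le C_a$.

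The label of the vertex is $(a,v,h,C_a,\tau)$, where $v$ is the node reached. The root has label $(0,\text{source},0,0,0)$. Children are defined as follows.

- If $\tau<C_a$, there is one child, which differs only in having depth $\tau+1$.
- If $\tau=C_a$ and $a<q$, consider each node $v'$ and each $h'$ with $h\le h'\le H_i$. Let $w_{a+1}$ be an admissible walk for block $a+1$, from $v$ to $v'$ with at most $h'-h$ hops, of minimum length under $p^{w_1\cdots w_a}$. If it exists and $C_{a+1}<N$, it gives a child with allowance $h'$ and depth $\tau+1$.

The walk $w_{a+1}$ is found by the Bellman–Ford algorithm on a graph with one layer per stage. Removing a cycle within a layer increases neither length nor hop count. There are at most $(q+1)n(H_i+1)N^2$ labels. Every vertex with $a=q$ describes a valid walk.

*Lemma 2:* Suppose that $q\le N/8$. Let $Y$ be a valid walk with $u_e(Y)\le\mu$ for all $e$. Put $B=\mathrm{len}_p(Y)$, and suppose that $8B/N\le\theta\le16B/N$. Then the set $\mathcal S$ computed for the search tree contains a valid walk $w$ with $\mathrm{cost}_p(w)\le16B$.

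*Proof:* Split $Y$ into its blocks $Y_1,\dots,Y_q$, all of which are admissible. Let $v_a$ be the node reached after $Y_a$, and let $h_a$ be the number of hops used by then.

We follow a trajectory. If $\tau<C_a$, take the only child. If $\tau=C_a$ and $a<q$, take the child for $(v_{a+1},h_{a+1})$. In both cases, move to its substitute. Substitution preserves labels, so $Y_{a+1}$ is always a candidate for the next block. Moreover, $C_a$ equals the sum of the charges of the walks selected along the trajectory. We stop when $a=q$, or when the required child is missing because $C_{a+1}\ge N$.

Each vertex $x$ other than the root belongs to some block $a$. Assign to it the vector

$$z(x)=\frac{p^{w_1\cdots w_a}-p^{w_1\cdots w_{a-1}}}{C_a-C_{a-1}}\ge0,$$

whose entries sum to at most $\theta$. At a vertex with $\tau=C_a$, the prices equal $p$ plus the sum of $z$ over its ancestors.

Let $\bar p$ be $p$ plus the sum of $z$ over all distinct ancestors of the trajectory. Then $\bar p$ is at least every price vector under which a walk was selected. By Lemma 1,

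$$\mathrm{len}_{\bar p}(Y)\le B+19NJ\theta\cdot\frac{\mu}{\lambda}=B+\frac{N\theta}4.$$

By (1) and minimality, the walk selected for block $a$ has charge at most $1+2\,\mathrm{len}_{\bar p}(Y_a)/\theta$. This also holds for the walk of a missing child. These charges sum to at most

$$q+\frac{2B}\theta+\frac N2\le\frac N8+\frac N4+\frac N2<N.$$

Hence no child is missing, and the trajectory reaches a vertex of $\mathcal S$ with $a=q$. The walk of that vertex costs at most $\theta C_q<\theta N\le16B$. □

### B. Online Algorithm

Let $u_i^{\min}$ be the smallest positive size that a use of request $i$ can have. Initially $\lambda=u_1^{\min}\le L^*$ and all prices are 1. A *phase* is a period during which $\lambda$ is constant.

**Algorithm 1** Routing request $i$

1. For each $J=3,\dots,\lceil\log(8k_i+8)\rceil$, form the blocks. If $q\le N/8$, apply Lemma 1 to the search tree for every power of two $\theta\in[\,8u_i^{\min}/(\lambda N),\ 32M/N\,]$.
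2. Let $w$ be a valid walk of least cost among all those found.
3. If no walk was found, or if $\sum_e p_e^w>2M$, double $\lambda$, reset all prices to 1, and return to Step 1.
4. Route the request on $w$ and set $p\leftarrow p^w$.

### C. Performance Analysis

Fix any prefix of the request sequence, and let $L^*$ and $\kappa$ refer to it. Put

$$J^*=\lceil\log(24\kappa)\rceil,\qquad \lambda^*=76J^*L^*.$$

*Lemma 3:* A phase with $\lambda\ge\lambda^*$ does not end during this prefix.

*Proof:* Let $Y_i$ be the optimal walks. For request $i$ in such a phase, consider $J=\min\{J^*,\lceil\log(8k_i+8)\rceil\}$. Then $\mu\ge L^*$, so $u_e(Y_i)\le\mu$ for all $e$. By (2), $q\le\min\{k_i+1,3\kappa\}\le N/8$.

Let $p^{(i)}$ be the prices at Step 1. They sum to at most $2M$, so $B=\mathrm{len}_{p^{(i)}}(Y_i)$ lies between $u_i^{\min}/\lambda$ and $2M$. Step 1 therefore tries a value of $\theta$ to which Lemma 2 applies.

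Prices only increase within a phase. Summing over the requests $i'\le i$ of the phase, the total price after request $i$ is at most

$$M+\frac{16}\lambda\sum_{i'}\sum_e p_e^{(i')}u_e(Y_{i'})\le M+\frac{16L^*}\lambda\sum_e p_e^{(i)}\le2M.$$

Thus Step 3 does not double $\lambda$. □

*1) Time Complexity:* We have $N\le16(k_i+1)$. Each search has polynomially many labels, and polynomially many values of $\theta$ are tried. Lemma 3 bounds the number of doublings by $1+\log(\lambda^*/u_1^{\min})$. Each price is a product of one rational factor per use. The time per request is therefore polynomial in the encoding length of the input received so far.

*2) Competitive Ratio:* We can now state the main result.

*Theorem 4:* For permanent requests with arbitrary demands, on directed or undirected networks, Algorithm 1 runs in deterministic polynomial time and respects every hop limit. Its congestion is at most

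$$304\,\lceil\log(24\kappa)\rceil\,\log(2M)\cdot L^*=O(\log m\cdot\log2\kappa)\cdot L^*.$$

*Proof:* Every routed use has size $u\le\mu\le\lambda$, so $1+u/\lambda\ge2^{u/\lambda}$. No price exceeds $2M$. A phase therefore adds at most $\lambda\log(2M)$ to the utilization of any resource. By Lemma 3, the last scale is less than $2\lambda^*$, so the scales of all phases sum to less than $4\lambda^*$. Every routed walk is valid and hence obeys its hop limit. □

## V. Hardness Results

*Theorem 5:* Consider instances consisting of an undirected tree and a single request, with $K\le m$ and no hop limit.

(a) A deterministic polynomial-time algorithm with ratio $o(\log^2m/(\log\log m)^4)$ would solve 3SAT on $n_0$ variables in time $O(2^{n_0^\delta})$ for every $\delta>0$.

(b) Such an algorithm with ratio $O(\log^{2-\epsilon}m)$, for a fixed $\epsilon>0$, would solve 3SAT in quasi-polynomial time.

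We use the following form of Label Cover hardness [14, Theorem 2.2, for hyperedges of size two]. Given a 3SAT formula on $n_0$ variables and $0<\eta<1$, one can construct in time $n_0^{O(\log(2/\eta))}$ a bipartite graph, a label set $\mathbb Z_W$, and a set of colors. Both sets have size $(2/\eta)^{O(1)}$. For each edge $e$ and endpoint $v$, there is a map $\pi_e^v$ from labels to colors. A labeling *satisfies* $e$ if its two endpoints receive the same color. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most an $\eta$ fraction of the edges.

Write colors as distinct bit strings of minimum common length. For a color $\chi$ and a bit string $\omega=(\omega_0,\omega')$, let $\chi(\omega)=(-1)^{\omega_0+\langle\chi,\omega'\rangle}$.

A *machine* is an element $i\in\mathbb Z_W$. A *job* is a pair $(v,s)$, where $v$ is a Label Cover vertex and $s\in\mathbb Z_W$. On machine $i$, this job has the label $i-s$. A *test* is a pair $(e,\omega)$.

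Job $(v,s)$ on machine $i$ *hits* $(e,\omega)$ if $v$ is an endpoint of $e$ and the color $\chi=\pi_e^v(i-s)$ has the following sign: $\chi(\omega)=1$ when $v$ is the left endpoint, and $\chi(\omega)=-1$ when it is the right endpoint.

*Lemma 6:* If the formula is satisfiable, there is an assignment $\alpha$ of jobs to machines under which each test is hit exactly once on each machine. If it is unsatisfiable and $\eta\le1/(27X^2)$, then under any assignment of $X\ge1$ copies of every job, some test is hit at least $X+\sqrt X/4$ times on some machine.

*Proof:* See Appendix B. □

*Proof of Theorem 5:* Fix $r\ge2$ and let $\eta=1/(27r^4)$.

*Construction.* Take a complete $W$-ary tree of depth $r$. Its leaves, called *hubs*, are the sequences $\mathbf i$ of $r$ machines. To each hub attach a pendant node $(\mathbf i,\mathbf t)$ for every sequence $\mathbf t$ of $r$ tests.

The request starts and ends at the root. Its chain has one *run* for each sequence $\mathbf j$ of $r$ jobs, in lexicographic order. A run begins and ends with a function hosted at all hubs. In between, it has one function for each $\mathbf t$. For every hub $\mathbf i$, this function is hosted at $(\mathbf i,\mathbf t)$ if $j_l$ on machine $i_l$ hits $t_l$ for all $l$, and at $\mathbf i$ otherwise.

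Let $K$ be the chain length and put $\Delta=r^2(K+1)$. The demands and capacities are as follows.

- Segments inside a run have demand $\Delta^{r+1}$.
- The segment between two runs that first differ in coordinate $l$ has demand $\Delta^l$. The first and last segments have demand $\Delta$.
- A link between depths $l-1$ and $l$, called a link of depth $l$, has capacity $(K+1)\Delta^l$ for $1\le l\le r$.
- Pendant links have capacity $2\Delta^{r+1}$.
- Processing demands are 1, and node capacities are $K$.

After adding idle leaves, we have $K\le m$ and $\log m=\Theta(r\log r\log n_0)$. The construction takes time polynomial in $m$.

*Satisfiable case.* Serve run $\mathbf j$ at the hub $(\alpha(j_1),\dots,\alpha(j_r))$ and its pendant nodes. A link of depth $l$ carries only segments of demand at most $\Delta^l$, each at most once. By Lemma 6, each pendant node is visited by exactly one run, which crosses its link twice. Hence $L^*\le1$.

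*Unsatisfiable case.* Consider a valid walk with congestion less than $r^2$. No segment of demand at least $\Delta^{l+1}$ crosses a link of depth at most $l$. Each run therefore stays at one hub and its pendant nodes. Runs with the same first $l$ jobs are consecutive, so the $l$-th coordinate of the hub depends only on $j_1,\dots,j_l$.

Let $X_0=1$ and $X_{l+1}=\lceil X_l+\sqrt{X_l}/4\rceil$. Induction gives $(1+l/9)^2\le X_l\le(l+1)^2$.

We choose $i_1,t_1,\dots,i_l,t_l$ inductively, together with $X_l$ job sequences of length $l$. Each chosen sequence is sent to the machines $i_1,\dots,i_l$ and hits $t_1,\dots,t_l$ there. For $l<r$, extend each chosen sequence by every job. The next hub coordinates then assign $X_l\le r^2$ copies of each job to machines. Lemma 6 supplies $i_{l+1}$, $t_{l+1}$ and $X_{l+1}$ of the extended sequences.

At the end, $X_r$ runs visit the pendant node $(\mathbf i,\mathbf t)$, and each adds 1 to the utilization of its link. Thus every valid walk has congestion at least $r^2/81$.

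*Parameters.* For (a), take $r=\lceil n_0^{\delta/2}\rceil$. Then $r^2=\Theta(\log^2m/(\log\log m)^4)$, and $\mathrm{poly}(m)=O(2^{n_0^\delta})$. For (b), take $r=\lceil\log^Cn_0\rceil$ with $C$ a large constant. Then $\log m=r^{1+1/C+o(1)}$, so $\log^{2-\epsilon}m=o(r^2)$, and $m$ is quasi-polynomial. In both cases, the assumed algorithm distinguishes satisfiable from unsatisfiable formulas. □

## VI. Concluding Remarks

The small-request assumption of [1] can be dropped at the price of a factor $O(\log2\kappa)$, while hop limits are met exactly. Under the complexity assumption of Theorem 5(a), the resulting worst-case ratio for $K\le m$ is optimal up to a power of $\log\log m$.

We have not shown a matching lower bound for every intermediate value of $\kappa$. Our results are theoretical: the running time is a polynomial of high degree, and we report no experiments. A faster search with the same guarantee would be of practical interest.

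## Appendix

### A. Proof of Lemma 1

For vertices $x,y$ of equal depth, let $\mathrm{dist}(x,y)$ be their depth minus the depth of their lowest common ancestor. Imagine a path above the root, so that ancestors at negative depths exist.

*Cells.* For $0\le j\le J$, a *window* of scale $j$ is an interval of depths $[s,s+2^j)\subseteq[0,N)$ with $2^j\mid s$. A *cell* of scale $j$ is specified by such a window and an *anchor*, which is a vertex at depth $s-2^j$. It contains the descendants of the anchor whose depths lie in the window.

Each vertex lies in one cell of each scale, and these cells are nested. The *top cell*, of scale $J$, contains the whole tree. The *subcells* of a cell are the cells of the next smaller scale inside it. A cell of scale 0 consists of siblings, so it has at most $U$ vertices. Two vertices of equal depth in a cell of scale $j$ are at distance less than $2^{j+1}$.

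*Gaps and quotas.* Each cell $A$ other than the top has a *gap* $g(A)$, which is an integer or $\infty$. Only finite gaps are stored. Let $b\ge3$ be the least integer with $b^J\ge U(18NJ+1)$. The top cell has *quota* $b^J$. A subcell $A'$ of $A$ has quota

$$Q(A')=b^{\,5-g(A')}\,Q(A).$$

Write $g_j(x)$ for the gap of the scale-$j$ cell containing $x$. For $x$ at depth $\tau$, define

$$\Psi(x)=\sum_{j=0}^{J-1}g_j(x)\,\beta_{j+1}(\tau),\qquad \beta_j(\tau)=\max\{2^j,\ 2(\tau\bmod2^j)\}.$$

*States.* A *state* is a pair $(x,\psi)$, and its *key* is the pair (label of $x$, $\psi$). The state $(x',\psi')$ *dominates* $(x,\psi)$ if the labels agree and $\psi'+\mathrm{dist}(x,x')\le\psi$. This relation is reflexive and transitive.

The search maintains a set $\mathcal S$. The *current states* are the pairs $(x,\Psi(x))$ with $x\in\mathcal S$. Initially $\mathcal S$ contains only the root. The cells containing the root have gap 1, and all other gaps are infinite. Gaps change through two operations.

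*Promote$(A)$* subtracts 4 from $g(A)$ and adds 1 to the gap of every cell of smaller scale inside $A$. If $A$ has scale $j$, this lowers $\Psi$ on $\mathcal S\cap A$ by at least

$$4\cdot2^{j+1}-\sum_{l=1}^j2^{l+1}\ge2^{j+2}.\tag{3}$$

*Extend$(A)$* applies to a cell of scale $\nu+1$. Let $\tau$ be the last depth in the first half of its window. For each $x\in\mathcal S\cap A$ at depth $\tau$, it inserts every child $y$ of $x$ into $\mathcal S$. It then replaces $g_j(y)$, for $0\le j\le\nu$, by the minimum of its present value and the *proposal*

$$\begin{cases}g_{j-1}(x)+1,&j<\nu,\\ g_\nu(x)+g_{\nu-1}(x)+1,&j=\nu,\end{cases}\qquad\text{where }g_{-1}(x)=J.\tag{4}$$

Neither operation raises $\Psi$ at a vertex of $\mathcal S$. We run Algorithm 2 on the top cell with $D=\emptyset$. The set of states $D$ is passed by value.

**Algorithm 2** Explore$(A,D)$

```
 1: delete from S every vertex of A whose current state
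       is dominated by a member of D
 2: Keys <- the keys of the current states in A
 3: if A has scale 0 or |Keys| > Q(A), return Keys
 4: for each half I of the window of A, in order:
 5:     if I is the second half, Extend(A)
 6:     for each subcell A' with window I that meets S:
 7:         Keys' <- Explore(A', D);  Keys <- Keys ∪ Keys'
 8:         if |Keys| > Q(A), return Keys
 9:         if |Keys'| > Q(A'), Promote(A') and go to line 7
10:         D <- D ∪ {current states in A'}
11: return Keys
```

The quota $Q(A)$ is constant during a call on $A$. The call *succeeds* if it returns at most $Q(A)$ keys, and *fails* otherwise. After line 10, nothing in $A'$ changes for the rest of the call on $A$.

**Step 1: Domination persists.** *During a call Explore$(A,D)$, any state that is current in $A$ at some moment is dominated, at every later moment of the call, by a member of $D$ or by a current state in $A$.*

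Values of $\Psi$ do not increase. A vertex is deleted only when it is dominated by a member of the parameter of some nested call, or of the call itself. That member either belongs to the original $D$ or is a current state in $A$. The claim follows by transitivity.

**Step 2: Promoted subcells have disjoint keys.** *Within one call on $A$, suppose that a call on $A_1$ fails and $A_1$ is promoted. Then no call on a later subcell $A_2$ returns a key that this failed call returned.*

Let $A$ have scale $j$, and let $D_1$ be the parameter used for $A_1$. A returned key, with value $\psi$, comes from a state that survived line 1 in a call whose parameter contains $D_1$. No member of $D_1$ dominates that state. By Step 1, when the call fails, some $x\in\mathcal S\cap A_1$ has the same label and $\Psi(x)\le\psi$.

By (3), promotion makes $\Psi(x)\le\psi-2^{j+1}$. The state of $x$ now dominates every state in $A$ with the key in question. By Step 1, applied to the remaining calls on $A_1$, it is in turn dominated by a member of the parameter used for $A_2$. Any state in $A_2$ with this key is therefore deleted in line 1 before it can be recorded.

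**Step 3: A weight bound.** *At all times, for every cell $A$ and each half $I$ of its window,*

$$\sum_{A'\text{ a subcell of }A\text{ with window }I}b^{-g(A')}\le1.\tag{5}$$

*In particular, all gaps are nonnegative.*

We argue by induction on time. A *reset* of $A$ is a promotion of $A$ or of a cell containing it. Initially, and just after each reset, the sum in (5) is at most $1/b$. Any two calls on the same cell are separated by a reset of that cell. Until the next reset of $A$, the sum can grow in only two ways.

The first is an extension. Only one cell $\hat A\supseteq A$ can affect the sum in this way, namely the one whose second half begins where $I$ begins. It is extended at most once between resets of $A$. Use the notation of (4), and regard a single vertex as a cell of scale $-1$ with gap $J$, anchored at itself. Since $U\le b^J$, inequality (5) also holds for the vertices of a scale-0 cell.

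For $j\le\nu$, the scale-$j$ cell of $y$ has its anchor at depth $\tau+1-2^j$. This is also the anchor of the scale-$(j-1)$ cell of $x$. There are two cases.

- If $A=\hat A$, the subcells receiving proposals correspond injectively to cells two scales below $A$ whose windows end at $\tau$. Applying (5) twice shows that their proposals have total weight at most $1/b$.
- If $A$ has scale $j\le\nu$, they correspond injectively to subcells, with windows ending at $\tau$, of the one scale-$(j-1)$ cell that ends at $\tau$ and has the same anchor as $A$. Applying (5) once gives the same bound.

So extensions add at most $1/b$.

The second way is the promotion of subcells, which occurs within a single call on $A$. For each subcell promoted so far, take the failure that caused its latest promotion, and let $g$ be its gap at that failure. It returned more than $b^{5-g}Q(A)$ keys. These key sets are disjoint by Step 2, and line 8 ensures that their union has at most $Q(A)$ elements. Hence $\sum b^{5-g}\le1$. The promoted subcells now have total weight $\sum b^{4-g}\le1/b$.

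Altogether, the sum in (5) is at most $3/b\le1$.

**Step 4: The values of $\Psi$ are small.** After a successful call on $A$, every scale-0 cell in $A$ that meets $\mathcal S$ contains at most its quota of vertices of $\mathcal S$. This follows by induction on the scale, since siblings have different keys.

In particular, when Extend processes $x$, the scale-0 cell of $x$ has quota at least 1. That quota equals $b^{6J-\sum_jg_j(x)}$, so $\sum_{j=0}^{J-1}g_j(x)\le6J$.

We compare $\Psi(y)$, computed from the proposals (4), with $\Psi(x)$. Here $2^\nu$ is the largest power of two dividing $\tau+1$. We have

- $\beta_{j+1}(\tau+1)=2^{j+1}$ for $j\le\nu$;
- $\beta_j(\tau)\ge2^{j+1}-2$ for $1\le j\le\nu$;
- $\beta_{j+1}(\tau+1)\le\beta_{j+1}(\tau)+2$ for $j\ge\nu$.

Thus the coefficient of each $g_j(x)$ with $j\ge0$ grows by at most 2. The term $g_{-1}(x)$ contributes $2J$, and the added ones contribute less than $2^{\nu+2}$. Therefore

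$$\Psi(y)\le\Psi(x)+\delta_\tau,\qquad\text{where }\delta_\tau=14J+2^{\nu+2}.\tag{6}$$

The values $2^\nu$ for $\tau+1=1,\dots,N-1$ sum to $NJ/2$, so $\sum_\tau\delta_\tau\le16NJ$. The root starts with $\Psi<2N$. By induction on depth, every current state has an integer value in $[0,18NJ]$. There are at most $U(18NJ+1)\le b^J$ possible keys, so the top call cannot fail.

**Step 5: Running time.** Within a call on $A$, successive calls on one subcell have quotas that grow by the factor $b^4$. By (5), the quotas of all direct subcalls sum to at most $4b^5Q(A)$. The quotas of all calls therefore sum to at most $Z=2(4b^6)^J$. Since $b^J\le3^JU(18NJ+1)$, the number $Z$ is polynomial in $U$ and $N$.

A call with quota less than 1 either fails in line 3 or has no vertices to process. Hence at most $Z$ calls make subcalls or insert vertices. By Step 4, each extension processes at most $Z$ vertices, so at most $Z^2U$ insertions occur in total. A cell meeting $\mathcal S$ has gap at most $18NJ$, which bounds the repetitions of line 7 for each subcell. The total work is polynomial.

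**Step 6: Substitutes.** *Suppose that Explore$(A,D)$ succeeds. Let $x\in\mathcal S\cap A$ have a depth $\tau$ that is not the last in the window, and let $y$ be a child of $x$. Then $(y,\Psi(x)+\delta_\tau)$ is dominated by a member of $D$ or by a current state in $A$.*

If $\tau$ is the last depth of the first half, this follows from (6) and Step 1. Otherwise, apply the claim inductively to the successful call on the subcell containing $x$. The state that it provides belongs to $D$ or to a subcell that remains unchanged afterwards.

Apply this to the top call. The root is never deleted, since no other vertex has its label. For every child $y$ of a vertex $x\in\mathcal S$ at depth $\tau$, we obtain $\sigma(y)\in\mathcal S$ with the same label and

$$\mathrm{dist}(y,\sigma(y))+\Psi(\sigma(y))\le\Psi(x)+\delta_\tau.$$

Along a trajectory these inequalities telescope, so the distances sum to at most $18NJ$. Each step introduces at most $1+\mathrm{dist}(y,\sigma(y))$ new ancestors. The total is at most $N+18NJ\le19NJ$. □

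### B. Proof of Lemma 6

Suppose that the labeling $f$ satisfies all edges, and put $\alpha(v,s)=s+f(v)$. Each machine receives exactly one job of each vertex $v$, with label $f(v)$. The two jobs belonging to an edge have the same color, so exactly one of them hits each test of that edge.

Now let the formula be unsatisfiable. For a machine $i$ and an edge $e$, let $T$ be the number of copies on $i$ that belong to the endpoints of $e$. The average of $T$ over all pairs $(i,e)$ is $2X$.

The test $(e,\omega)$ is hit $(T+R(\omega))/2$ times on $i$, where $R(\omega)$ is the sum of $\chi(\omega)$ over the left copies minus the sum over the right copies. Flipping $\omega_0$ negates $R$, so some test of $e$ is hit at least $T/2$ times.

Call $(i,e)$ *good* if no left copy has the same color as a right copy. Distinct colors are orthonormal functions of a uniform $\omega$, so a good pair has $\mathbb E_\omega R^2\ge T$. Some test of a good pair is therefore hit at least $(T+\sqrt T)/2$ times.

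Assume that every test is hit fewer than $X+\sqrt X/4$ times on every machine. Then $T\le3X$ for all pairs. Fix a machine, and label each vertex independently by the label of a random one of its copies there, or arbitrarily if it has none. An edge that is not good is satisfied with probability at least $1/(9X^2)$. Hence at most a fraction $9X^2\eta\le1/3$ of the pairs are not good.

Averaging over pairs gives $\mathbb E[T\,\mathbf 1_{\rm good}]\ge2X-X=X$, and so $\mathbb E[\sqrt T\,\mathbf 1_{\rm good}]\ge X/\sqrt{3X}$. The average over pairs of the largest hit count is then at least

$$X+\frac{\sqrt X}{2\sqrt3}>X+\frac{\sqrt X}4,$$

a contradiction. □
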